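# Approximating $f$-Divergences from Partition Functions: Total Variation Distance and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing two high-dimensional probabilistic models is a basic task in machine learning, and the total variation (TV) distance is the standard measure for it. For Bayesian networks, approximating this distance within relative error is known to reduce, with randomness, to exact inference. For undirected models, reductions have been known only under restrictions on the model and its parameters.

We give a deterministic reduction that needs no such restriction. For two members of any finite exponential family with integer statistics, the TV distance can be approximated within a factor $1\pm\epsilon$ in polynomial time from exact values of the partition function of that family. This yields approximation schemes for planar Ising models, planar perfect matchings and spanning tree distributions with arbitrary weights. For positive weights, the reduction extends to every $f$-divergence that satisfies a doubling condition.

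The main tool is an explicit Kreĭn feature map whose features are complex powers and whose error is relative over exponentially many scales. We also show that approximate inference cannot replace exact inference, and that no such reduction exists for the hockey-stick divergence.

## 1 Introduction

A learned model is often compared with a second model, such as a compressed or retrained copy of it. The TV distance is the largest difference between the probabilities that the two models assign to an event. It is a sum over exponentially many configurations. Sampling estimates it within additive error, but the distance may be exponentially small and may come from configurations that no sample reveals. The goal is therefore an estimate with *relative* error.

This problem is nontrivial even for product distributions. Exact computation is #P-hard [5]. Feng, Guo, Jerrum and Wang [11] gave a randomized approximation scheme. Feng, Liu and Liu [13] gave a deterministic one, which also covers Markov chains.

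Bhattacharyya et al. [6] then connected the problem to inference. They reduced the approximation of the TV distance between two Bayesian networks to exact inference in a network with the same structure. Their reduction is randomized, and it builds a coupling along a topological order. They asked whether a similar result holds for undirected graphical models.

There are partial answers. Feng, Liu and Yang [12] reduced the problem to sampling and approximate counting for hard-core and Ising models, under a uniqueness condition or a lower bound on conditional marginals. Li and Yang [22] recently gave deterministic algorithms for spin systems such as the hard-core model below the uniqueness threshold.

Many models are used precisely because their partition functions are computable for *all* weights. Examples are planar Ising models, perfect matchings of planar graphs, and the spanning tree distributions of dependency parsing [20]. They have unbounded treewidth, and they allow hard constraints or arbitrarily strong interactions. To our knowledge, no relative approximation of the TV distance was known for them, even with randomness.

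Our approach comes from hashing. Chen, Esfandiari, Fu and Mirrokni [7] wrote the mutual information loss as a Kreĭn kernel, a signed combination of inner products of the features $p\mapsto p^{1/2+iw}$. They discretized the frequency $w$ and so reduced a nonlinear divergence to inner products. These features are also multiplicative in $p$. For two factorized models, each inner product is therefore a partition function with complex weights. The discretization in [7] has additive error, however, and it would need exponentially many frequencies to resolve an exponentially small distance.

**Our Contributions.** We first construct feature maps with relative error. For the TV distance, $\tilde O(B^3/\epsilon^2)$ explicit frequencies give error at most $\epsilon\,\mathrm{TV}+2^{-B}$ for all pairs of distributions simultaneously (Theorem 1). We obtain a similar map for every doubling $f$-divergence (Theorem 2).

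Next, we answer the question of [6]. The TV distance between two undirected models on a common factor graph reduces in deterministic polynomial time to the partition function of that factor graph, over the same alphabet. The weights are arbitrary nonnegative rationals. The reduction holds for every finite exponential family with integer statistics (Theorem 3). It gives deterministic approximation schemes for all the tractable models named above (Corollary 1). The feature map also handles deterministic probabilistic automata with cycles (Corollary 2).

Finally, we prove two limits. An approximate partition function does not suffice: for ferromagnetic Ising models, approximating the TV distance is #BIS-hard (Theorem 4). Some condition on $f$ is also needed: no polynomial-time oracle algorithm decides whether a hockey-stick divergence is zero (Theorem 5).

### 1.1 Other Related Work

Complex-power feature maps for homogeneous kernels, including the kernel $\min(p,q)$, are developed in [24] and used for sketching in [1]. The characteristic function of the log-likelihood ratio is used for privacy accounting in [25].

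Li and Yang [22] are closest in technique. They expand a function of the likelihood ratio in exponentials by Jackson approximation. In our setting, the range of the log-likelihood ratio can exceed the required resolution by an exponential factor, so we need a sparse set of frequencies. Our use of many prime moduli for this purpose follows constructions of thin sets with small Fourier coefficients [2] and simulations of threshold gates with large weights [17].

Other recent work gives a linear-time algorithm for product distributions [3] and treats $f$-divergences between Ising models [10]. Mixtures of product distributions are treated in [4, 14]. Mixtures have latent variables, and our results do not cover them. Distances between probabilistic automata are studied in [8].

## 2 Preliminaries

### 2.1 Models and Partition Functions

**Definition 1.** A *model* consists of a finite set $\Omega$, a base measure $c:\Omega\to\mathbb Z_{>0}$ and a statistic $T:\Omega\to\mathbb Z_{\ge0}^m$. Its *partition function* is the polynomial
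$$Z(\lambda)=\sum_{x\in\Omega}c(x)\lambda^{T(x)},\qquad \lambda^{T(x)}=\prod_{i=1}^m\lambda_i^{T_i(x)},$$
with $0^0=1$. A weight vector $\lambda\in\mathbb Q_{\ge0}^m$ with $Z(\lambda)>0$ defines the distribution $P_\lambda(x)=c(x)\lambda^{T(x)}/Z(\lambda)$. The model has *size at most $n$* if $m\le n$, $\|T(x)\|_1\le n$ for all $x$, and $\sum_xc(x)\le2^n$.

An undirected graphical model is the case where $c=1$ and $T$ has one indicator for each factor and each local configuration. The vector $\lambda$ then lists the entries of the factor tables.

Our algorithms receive $n$, two weight vectors $\lambda,\mu$ and a rational $\epsilon\in(0,1)$. They access the model only through an oracle that returns $Z$ exactly at rational points. We write $s$ for $n$ plus the total bit length of $\lambda$ and $\mu$.

An *FPTAS* for a quantity $D\ge0$ is a deterministic algorithm that returns $\hat D$ with $|\hat D-D|\le\epsilon D$ in time $\mathrm{poly}(s,1/\epsilon)$. An *FPRAS* is a randomized algorithm that does so with probability at least $3/4$. The notation $\tilde O$ hides factors polylogarithmic in its argument.

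### 2.2 $f$-Divergence

The TV distance is $\mathrm{TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$. Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and let $P,Q$ have the same support. With $L(x)=\ln(P(x)/Q(x))$, the $f$-divergence is
$$D_f(P\|Q)=\sum_xQ(x)f\Big(\frac{P(x)}{Q(x)}\Big)=\sum_x\sqrt{P(x)Q(x)}\;\kappa(L(x)),\tag{1}$$
where $\kappa(u)=e^{-u/2}f(e^u)$ is the *signature* of $f$.

**Definition 2.** We call $f$ *doubling* if $f(t)>0$ for $t\ne1$ and there is a constant $C\ge2$ such that:

- (D1) $\kappa(v)\le C\kappa(u)$ whenever $|v|\le2|u|\le2$;
- (D2) $\kappa(v)\le C\kappa(u)$ whenever $|u|\ge1$ and $|v-u|\le1$.

We also require that $f(t)$ be computable within $2^{-r}$ in time polynomial in $r$ and the bit length of the rational $t$.

Conditions (D1) and (D2) hold if $\kappa$ is within constant factors of a power of $|u|$ near zero, and of a function $|u|^ae^{b|u|}$ near each of $\pm\infty$. This covers:

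- the KL divergence, with $f(t)=t\ln t-t+1$;
- the squared Hellinger distance and the triangular discrimination;
- the generalized Jensen–Shannon divergence with a fixed rational weight in $(0,1)$;
- the divergences $f(t)=|t-1|^\alpha$ with rational $\alpha\ge1$.

Throughout, $f$ is fixed, and constants and polynomials may depend on it.

### 2.3 Kreĭn Kernels and Feature Maps

A *Kreĭn kernel* is a difference of two positive definite kernels. For $w\in\mathbb R$, let $\Phi_w(p)=p^{1/2+iw}$ for $p>0$, and let $\Phi_w(0)=0$. The kernel $\operatorname{Re}\Phi_w(p)\overline{\Phi_w(q)}$ is positive definite, so any real combination of such kernels is a Kreĭn kernel. We allow complex coefficients in order to treat asymmetric divergences.

For distributions $P,Q$ on a countable set, define the inner product
$$A(w)=\sum_x\Phi_w(P(x))\overline{\Phi_w(Q(x))}.$$
A trigonometric polynomial $F(u)=\sum_ja_je^{iw_ju}$ gives a finite feature map, since
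$$\sum_x\sqrt{P(x)Q(x)}\;F(L(x))=\sum_ja_jA(w_j),\tag{2}$$
where the left sum runs over the common support.

We call $F$ *explicit of size $S$* if its frequencies are rational and can be listed in time $\mathrm{poly}(S)$, and its coefficients can be computed within $2^{-r}$ in time $\mathrm{poly}(S,r)$.

## 3 Sparse Feature Maps for $f$-Divergences

By (1) and (2), we need a trigonometric polynomial with few terms that approximates a signature within relative error. We obtain it by discretizing Fourier integrals.

A single grid of frequencies fails at large $u$ because of aliasing. We average grids whose numbers of points are distinct primes. An integer has few prime divisors, so any given $u$ is aliased by few of the grids.

For a continuously differentiable function $g$ on $I=[\alpha,\beta]$, put $\|g\|_I=|g(\beta)|+\int_I|g'|$.

**Proposition 1** (Proof in Appendix A). *Let $Y\ge2$ and $\eta\in(0,1)$, and let $I$ have rational endpoints. There is a positive measure $\nu_I$ on $I$ with $\tilde O(\eta^{-2}\log^2Y)$ atoms such that*
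$$\Big|\int_Ig(w)e^{iwu}\,d\nu_I(w)-\int_Ig(w)e^{iwu}\,dw\Big|\le\eta\,|I|\,\|g\|_I$$
*for every continuously differentiable $g$ and every real $u$ with $|u|\,|I|\le Y$. The positions and masses of the atoms are rational. They can be computed in time polynomial in $\log Y$, $1/\eta$ and the bit length of the endpoints.*

### 3.1 Total Variation Distance

We apply Proposition 1 on dyadic intervals to the Fourier representation of $\min(p,q)$.

**Theorem 1** (Proof in Appendix B). *Let $B\ge6$ be an integer and let $\epsilon\in(0,1)$. There is a cosine polynomial $\sum_ja_j\cos(w_ju)$ with real coefficients and $\tilde O(B^3/\epsilon^2)$ terms, explicit of size $B/\epsilon$, such that for all $p,q\ge0$,*
$$\Big|\,p+q-2\sum_ja_j\operatorname{Re}\Phi_{w_j}(p)\overline{\Phi_{w_j}(q)}-|p-q|\,\Big|\le\epsilon|p-q|+2^{-B}(p+q).$$
*Consequently, all distributions $P,Q$ on a countable set satisfy*
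$$\Big|\,1-\sum_ja_j\operatorname{Re}A(w_j)-\mathrm{TV}(P,Q)\Big|\le\epsilon\,\mathrm{TV}(P,Q)+2^{-B}.$$

The first inequality holds for each configuration separately. This is why we need no concentration, correlation decay or bound on the marginals.

### 3.2 Doubling Divergences

Let $S_B=\{u:2^{-B}\le|u|\le B\}$, where $B\ge2$ is an integer.

**Theorem 2.** *Let $f$ be doubling and let $\epsilon\in(0,1)$. There is a real-valued trigonometric polynomial $F$, explicit of size $B/\epsilon$, such that $F(0)=0$ and $|F(u)-\kappa(u)|\le\epsilon\kappa(u)$ for all $u\in S_B$.*

The proof has two steps. As in the two-sided Hellinger approximation of [7], we first compare the divergence with a quantity that has a finite feature map. We then expand the ratio of the two, which removes the loss of the comparison.

**Lemma 1** (Proof in Appendix C). *Let $f$ be doubling. There are an integer $\Lambda=B^{O(1)}$ and a real-valued trigonometric polynomial $E$, explicit of size $B$, with $E(0)=0$ and the following property. On $S_B$ we have $0<E\le\Lambda\kappa$, and $h=\kappa/E$ is locally Lipschitz with $|h(u)|\le\Lambda$ and $|uh'(u)|\le\Lambda$ almost everywhere.*

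**Lemma 2** (Proof in Appendix D). *Let $h$ and $\Lambda$ be as in Lemma 1, and let $\delta\in(0,1)$. There is a real-valued trigonometric polynomial $H$, explicit of size $B\Lambda/\delta$, with $|H-h|\le\delta$ on $S_B$.*

Theorem 2 follows by taking $\delta=\epsilon/\Lambda$ and $F=EH$. Indeed, $F(0)=0$, and $|F-\kappa|=E|H-h|\le\epsilon\kappa$ on $S_B$.

## 4 Reduction to the Partition Function

### 4.1 Inner Products Are Partition Functions

Let $P=P_\lambda$ and $Q=P_\mu$. We have $\Phi_w(pq)=\Phi_w(p)\Phi_w(q)$ and $|\Phi_w(c(x))|^2=c(x)$. Hence
$$A(w)=\frac{Z(\xi)}{\Phi_w(Z(\lambda))\,\overline{\Phi_w(Z(\mu))}},\qquad \xi_i=\Phi_w(\lambda_i)\overline{\Phi_w(\mu_i)}.\tag{3}$$
The weights $\xi_i$ are complex, and $w$ may be exponentially large. Still, $Z$ has degree at most $n$, so standard interpolation recovers $Z(\xi)$ from values at positive weights.

**Lemma 3** (Proof in Appendix E). *For rational $w$, the number $A(w)$ can be computed within $2^{-r}$ in deterministic time polynomial in $s$, $r$ and the bit length of $w$. The computation makes $O(n)$ oracle calls, all at points of $[1/2,1]^m$.*

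### 4.2 Approximation Schemes

> **Algorithm 1: TV distance from the partition function**
>
> **Require:** $n,\lambda,\mu,\epsilon$ and an oracle for $Z$.
>
> **Ensure:** $\mathrm{TV}(P_\lambda,P_\mu)$ within a factor $1\pm\epsilon$.
>
> 1. Set $R=6sn+1$ and $B=R+\lceil\log_2(8/\epsilon)\rceil$.
> 2. Construct the pairs $(a_j,w_j)$ of Theorem 1 with parameters $B$ and $\epsilon/2$.
> 3. Use Lemma 3 to compute a number $\hat D$ within $2^{-B}$ of $1-\sum_ja_j\operatorname{Re}A(w_j)$.
> 4. Return $0$ if $\hat D\le2^{-R}/4$. Otherwise return $\hat D$.

**Theorem 3** (Proof in Appendix F). *Given an oracle for the exact partition function on $[1/2,1]^m$, the following hold for every model.*

1. *Algorithm 1 is an FPTAS for $\mathrm{TV}(P_\lambda,P_\mu)$, for all nonnegative weights.*
2. *For each doubling $f$, there is an FPTAS for $D_f(P_\lambda\|P_\mu)$, for all positive weights.*

**Corollary 1.** *The approximation schemes of Theorem 3 exist without an oracle for two weightings of any of the following:*

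1. *the Ising model with no external field on a planar graph, with couplings of either sign;*
2. *the perfect matchings of a planar graph;*
3. *the spanning trees of a graph, or the rooted arborescences of a directed graph;*
4. *the determinantal point process $P_\lambda(X)\propto\det(M_X)\prod_{i\in X}\lambda_i$, for a common positive semidefinite integer matrix $M$;*
5. *the parse trees of a sentence under a grammar in Chomsky normal form.*

Each of these models has polynomial size, and its partition function is computable exactly in polynomial time. For items 1 and 2 it is given by a Pfaffian [15, 19]. For item 3 it is given by the matrix-tree theorem (see [20]), for item 4 it equals $\det(I+\operatorname{diag}(\lambda)M)$ [21], and for item 5 it is computed by the inside algorithm.

In item 1, $T_e$ indicates that the ends of edge $e$ disagree, and a coupling $J_e$ is specified by the rational weight $\lambda_e=e^{-2J_e}$. With the junction tree algorithm as the oracle, Theorem 3 also gives a deterministic version of the bounded-treewidth result of [6].

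Theorem 1 applies to infinite sample spaces as well. In a *deterministic probabilistic automaton*, each state has rational probabilities of stopping and of emitting each letter, and the emitted letter determines the next state. We assume that from every state the automaton eventually stops with positive probability. It then defines a distribution on finite strings.

**Corollary 2** (Proof in Appendix G). *There is an FPTAS for the TV distance between two deterministic probabilistic automata.*

**Discussion.** The number of frequencies need not grow with the dimension. The squared Hellinger distance equals $1-A(0)$ and lies between $\mathrm{TV}^2/2$ and $\mathrm{TV}$. If $P\ne Q$, we may therefore use an estimate of it in place of $2^{-R}$. This gives $\tilde O(\epsilon^{-2}\log^3(2/(\epsilon\,\mathrm{TV})))$ frequencies. For spanning trees, each frequency costs one complex determinant.

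The dependence on $1/\epsilon$ cannot be made polylogarithmic unless #P problems are solvable in polynomial time. Such an algorithm would compute the distance between product distributions exactly, which is #P-hard [5].

## 5 Limits of the Reduction

Theorem 3 assumes an exact oracle. The ferromagnetic Ising model with no external field has weights in $(0,1]^m$, and its partition function has an FPRAS on every graph [18]. The next theorem shows that this is not enough.

Here #BIS is the problem of counting the independent sets of a bipartite graph, for which no FPRAS is known or expected [9]. The gadget in part 1 adapts the idea behind the hardness of the ferromagnetic Ising model with local fields [16].

**Theorem 4** (Proof in Appendix H).

1. *Suppose that there is an FPRAS for the TV distance between two Ising models with no external field, on a common multigraph and with weights in $\{1/2,1\}$. Then #BIS has an FPRAS.*
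2. *There is a family of models whose partition function has an FPTAS for all nonnegative weights, but whose TV distance is NP-hard to approximate within any constant factor.*

The *hockey-stick divergence* is $E_\gamma(P\|Q)=\sum_x\max\{P(x)-\gamma Q(x),0\}$. It equals the TV distance at $\gamma=1$. For $\gamma>1$ its generator vanishes near $1$, so it is not doubling, and the reduction is impossible.

**Theorem 5** (Proof in Appendix I). *Fix a rational $\gamma>1$. No randomized polynomial-time algorithm with an exact oracle for $Z$ decides whether $E_\gamma(P_\lambda\|P_\mu)=0$ with success probability $2/3$ on all models. This holds even for positive weights and with queries allowed at arbitrary rational points.*

## 6 Conclusion

We have shown that exact computation of a partition function implies deterministic relative approximation of the TV distance within the same family of models. For positive weights, the same holds for every doubling $f$-divergence. The proof uses a sparse Kreĭn feature map to turn a divergence into polynomially many inner products, each of which is a partition function. The reduction does not extend to approximate oracles, unless P = NP. It also does not extend to hockey-stick divergences, although that lower bound concerns only oracle algorithms and leaves specific models open.

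## Appendix A: Proof of Proposition 1

By an affine change of variable, we may take $I=[0,1]$ and $u=2\pi y$ with $|y|\le Y$. Since
$$g(w)=g(1)-\int_0^1\mathbf 1[w\le t]\,g'(t)\,dt,$$
it suffices to bound the error by $\eta$ when $g$ is the indicator of an interval $[0,t]$.

Let $\nu_I$ be the average, over the first $K$ primes $\ell$, of the uniform distribution on $\{1/\ell,2/\ell,\dots,1\}$. Put
$$S_\ell=\frac1\ell\sum_{j=1}^{\lfloor t\ell\rfloor}e^{2\pi ijy/\ell},\qquad S=\int_0^te^{2\pi iyw}\,dw.$$
Let $n_\ell$ be a multiple of $\ell$ nearest to $y$. Summing the geometric series and using $|\sin\pi z|\ge2\operatorname{dist}(z,\mathbb Z)$ gives
$$|S_\ell|\le\min\Big\{1,\frac1{2|y-n_\ell|}\Big\}.\tag{4}$$

*Primes with $|y|\le\ell/2$.* Here we may take $n_\ell=0$. Let $\zeta=\int_{-1}^0e^{2\pi iry/\ell}dr$. Then $|1-\zeta|\le\pi|y|/\ell$, and
$$\zeta S_\ell=\int_0^{\lfloor t\ell\rfloor/\ell}e^{2\pi iyw}dw.$$
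By (4), $|S_\ell-S|\le\pi/(2\ell)+1/\ell\le3/\ell$.

*Primes with $|y|>\ell/2$.* Here $|S|\le1/(\pi|y|)\le3/\ell$ and $0<|n_\ell|\le2Y$. A nonzero integer of absolute value at most $2Y$ has at most $b=\log_2(2Y)$ prime divisors, so it equals $n_\ell$ for at most $b$ primes.

For each integer $j\ge0$, at most two integers have distance from $y$ in $[j,j+1)$. There are at most $K$ distinct values $n_\ell$. By (4), the sum of $|S_\ell|$ over these primes is therefore at most
$$b\Big(2+\sum_{j=1}^K\frac1j\Big)\le b(3+\ln K).$$

Finally, $\sum_\ell3/\ell\le3(1+\ln K)$. The average of $|S_\ell-S|$ is thus at most $(b+3)(3+\ln K)/K$. This is at most $\eta$ for some $K=O((b/\eta)\log(b/\eta))$. The number of atoms is at most the sum of the first $K$ primes, which is $O(K^2\log K)$. ∎

## Appendix B: Proof of Theorem 1

Let $\rho(w)=\frac{4}{\pi(1+4w^2)}$. The characteristic function of the Cauchy distribution gives
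$$\chi(u):=1-e^{-|u|/2}=\int_0^\infty(1-\cos wu)\rho(w)\,dw.$$
For $p,q>0$ and $u=\ln(p/q)$, we have $\min(p,q)=\sqrt{pq}\,e^{-|u|/2}$. Hence
$$|p-q|=(\sqrt p-\sqrt q)^2+2\sqrt{pq}\,\chi(u).\tag{5}$$

Let $I_0=[0,1]$ and $I_k=[2^{k-1},2^k]$ for $1\le k\le B$. Take the measures $\nu_{I_k}$ of Proposition 1 with $\eta=\epsilon/40$ and $Y=B2^B$, and define
$$\tilde\chi(u)=\sum_{k=0}^B\int_{I_k}(1-\cos wu)\rho(w)\,d\nu_{I_k}(w).$$
The required cosine polynomial is $1-\tilde\chi$. It is explicit and has $\tilde O(B^3/\epsilon^2)$ terms.

The first inequality of the theorem is trivial if $pq=0$. Otherwise, by (5), its left side equals $2\sqrt{pq}\,|\tilde\chi(u)-\chi(u)|$.

Write $d_k=|I_k|$. These lengths are $1,1,2,\dots,2^{B-1}$, so $\sum_k1/d_k\le3$. The function $\rho$ is decreasing, and $w^2\rho(w)$ increases to $1/\pi$. Therefore
$$\|\rho\|_{I_k}\le\frac4{\pi d_k^2},\qquad\|w^2\rho\|_{I_k}\le\frac2\pi.$$

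*Case $|u|\le2B$.* Let
$$e_k(u)=\int_{I_k}(1-\cos wu)\rho(w)\,(d\nu_{I_k}-dw).$$
Proposition 1 for $g=\rho$, applied at $0$ and at $u$, gives $|e_k(u)|\le3\eta/d_k$. For $g=w^2\rho$, it gives $|e_k''|\le2\eta d_k/\pi$ on $[-2B,2B]$. Since $e_k(0)=e_k'(0)=0$, we obtain
$$|e_k(u)|\le3\eta\min\{1/d_k,\;d_ku^2\}.$$

For $k=0$ the minimum is at most $|u|$. For $k\ge1$, the terms with $d_k|u|\le1$ and those with $d_k|u|>1$ form two geometric series, each with sum at most $2|u|$. Together with $\sum_k1/d_k\le3$, this gives
$$\sum_k|e_k(u)|\le15\eta\min\{1,|u|\}.$$
By concavity, $\chi(u)\ge(1-e^{-1/2})\min\{1,|u|\}\ge\frac38\min\{1,|u|\}$. So the last sum is at most $\epsilon\chi(u)$.

The omitted integral over $w>2^B$ is at most $\frac2\pi2^{-B}$. Thus $|\tilde\chi-\chi|\le\epsilon\chi+2^{-B}$. The claim follows from (5) and $2\sqrt{pq}\le p+q$.

*Case $|u|>2B$.* Proposition 1 at $0$ gives $\sum_k\int\rho\,d\nu_{I_k}\le1+12\eta/\pi\le1.1$. Hence $0\le\tilde\chi\le2.2$ and $|\tilde\chi-\chi|\le3$. Also $\sqrt{pq}\le e^{-B}(p+q)$. The error is at most $6e^{-B}(p+q)$, which is at most $2^{-B}(p+q)$ for $B\ge6$.

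The second inequality follows by summing the first over $x$ and dividing by two. ∎

## Appendix C: Proof of Lemma 1

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $f$. Let $K=\lceil\log_2C\rceil$ and $r(u)=\min\{1,|u|\}$. We first establish four estimates.

**(a)** *If $0<|u|\le|v|\le1$, then $\kappa(v)\lesssim(|v|/|u|)^K\kappa(u)$.* Apply (D1) at most $1+\log_2(|v|/|u|)$ times.

**(b)** *If $0<|v|\le|u|\le1$, then $\kappa(v)\lesssim(|v|/|u|)\kappa(u)$.* Let $u'=|u|\operatorname{sign}v$. Convexity and $f(1)=0$ give
$$f(e^v)\le\frac{e^v-1}{e^{u'}-1}f(e^{u'}),$$
and (D1) gives $\kappa(u')\le C\kappa(u)$.

**(c)** *If $|u|\ge1$, then $\kappa(u)\gtrsim1$.* Convexity gives $f(e^u)\ge f(e)(e^u-1)/(e-1)$ for $u\ge1$, and $f(e^u)\ge f(1/e)$ for $u\le-1$.

**(d)** *Almost everywhere, $|\kappa'(u)|\lesssim\kappa(u)/r(u)$.* Put $t=e^u$ and $t_\pm=e^{u\pm r(u)}$. Since $f$ is convex and nonnegative,
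$$|f'(t)|\le\max_\pm \frac{f(t_\pm)}{|t_\pm-t|},\qquad |t_\pm-t|\ge \frac{t\,r(u)}2.$$
Now use $\kappa'(u)=-\kappa(u)/2+e^{u/2}f'(t)$ together with $\kappa(u\pm r(u))\le C\kappa(u)$, which follows from (D1) or (D2).

Let $\kappa_0(u)=\kappa(u)$ for $|u|\le1$ and $\kappa_0(u)=1$ otherwise. Let $\kappa_1=1+\kappa$. By (c) and the boundedness of $\kappa$ on $[-1,1]$, we have $\kappa\asymp\kappa_0\kappa_1$. Define $E=E_0E_1$, where
$$E_0(u)=\sin^{2K}(u/B)+\sum_{k=0}^B\kappa(2^{-k})\sin^{2K}(2^ku),$$
$$E_1(u)=\sum_{j=-B}^B\kappa_1(j)\cos^{8B^2}\Big(\frac{u-j}{2B}\Big).$$
This is a trigonometric polynomial with $\mathrm{poly}(B)$ rational frequencies, and $E(0)=0$.

*The factor $E_0$.* Let $2^{-B}\le|u|\le1$. There is $k\in\{0,\dots,B\}$ with $1/2<2^k|u|\le1$. By (D1), the corresponding term is $\gtrsim\kappa(u)$.

For every $k$, the $k$-th term and the absolute value of its derivative are at most
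$$\kappa(2^{-k})\min\{1,2^k|u|\}^{2K}\qquad\text{and}\qquad2K\,2^k\kappa(2^{-k})\min\{1,2^k|u|\}^{2K-1}.$$
These are $\lesssim\kappa(u)$ and $\lesssim\kappa(u)/|u|$, respectively. This follows from (a) if $2^k|u|\le1$, and from (b) otherwise. The term $\sin^{2K}(u/B)$ satisfies the same bounds, by (a) with $v=1$.

For $1\le|u|\le B$, we have $E_0(u)\ge\sin^{2K}(1/B)$, and (b) gives $E_0\lesssim1$ and $|E_0'|\lesssim B$. Hence, throughout $S_B$,
$$B^{-2K}\kappa_0\lesssim E_0\lesssim B\kappa_0,\qquad|E_0'|\lesssim B\kappa_0/r.$$

*The factor $E_1$.* For $|u|\le B$, each cosine has its argument in $[-1,1]$. On this interval, $1-z^2/2\le\cos z\le e^{-z^2/2}$. So the cosine power with index $j$ is at most $e^{-(u-j)^2}$, and it is at least $1/4$ when $|u-j|\le1$.

By (D2) and the boundedness of $\kappa$ on $[-2,2]$, there is a constant $C_1$ with $\kappa_1(v)\le C_1^{1+|u-v|}\kappa_1(u)$ for all $u,v$. It follows that $E_1\asymp\kappa_1$. Differentiating each term gives $|E_1'|\le4B\tan(1)\,E_1$.

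*The ratio.* These bounds give $B^{-2K}\kappa\lesssim E\lesssim B\kappa$ on $S_B$. With (d) and $r(u)\ge|u|/B$, they also give
$$\Big|\frac{h'}h\Big|\le\Big|\frac{\kappa'}\kappa\Big|+\Big|\frac{E_0'}{E_0}\Big|+\Big|\frac{E_1'}{E_1}\Big|\lesssim\frac{B^{2K+2}}{|u|}.$$
So $\Lambda=O(B^{4K+2})$ suffices.

Finally, (a), (c) and (D2) show that $2^{-O(B)}\le\kappa\le2^{O(B)}$ on $S_B$, and (d) bounds $|\kappa'|$ by $2^{O(B)}$ near $S_B$. Hence the coefficients of $E$, and the values of $h$ at rational points of $S_B$, can be computed to any precision in polynomial time. ∎

## Appendix D: Proof of Lemma 2

*The sign function.* Let $\theta\in(0,1)$, and let $J$ be an integer with $2^{-J}\le\theta/4$. Divide $[4^{-J},4^J]$ into $4J$ dyadic intervals $I$. Apply Proposition 1 to each, with $\eta=\theta/(8J)$ and $Y=8^J$. Define
$$\sigma(u)=\frac2\pi\sum_I\int_I\frac{\sin wu}w\,d\nu_I(w).$$
On each interval, $|I|\,\|1/w\|_I=1$. Let $\operatorname{Si}(z)=\int_0^z\frac{\sin t}t\,dt$. For $|u|\le2^J$ we obtain
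$$\Big|\frac\pi2\sigma(u)-\operatorname{Si}(4^Ju)+\operatorname{Si}(4^{-J}u)\Big|\le\frac\theta2.$$
We use the standard bounds $|\operatorname{Si}z|\le\min\{2,|z|\}$ and $|\operatorname{Si}z-\frac\pi2\operatorname{sign}z|\le2/|z|$. They give
$$|\sigma(u)|\le2\ \ \text{for }|u|\le2^J,\qquad|\sigma(u)-\operatorname{sign}u|\le\theta\ \ \text{for }2^{-J}\le|u|\le2^J.\tag{6}$$

*The function $h$.* We may assume that $1/\delta$ is an integer. Let $\beta=\delta/(5\Lambda)$. Let $u_0<\dots<u_M$ consist of $\pm B$ and all points $\pm2^{-B}(1+\beta)^k$, $k\ge0$, of absolute value below $B$. Then $M=O(B/\beta)$.

Between consecutive points of the same sign, $h$ varies by at most $\Lambda\beta$. The midpoints $t_k=(u_{k-1}+u_k)/2$ are at least $\beta2^{-B}/2$ apart, and the central one is $0$.

Take $\theta=\delta/(2M\Lambda)$ and the least $J$ with $2^{-J}\le\min\{\theta/4,\ \beta2^{-B}/4,\ 1/(2B)\}$. Define
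$$H(u)=h(u_0)+\sum_{k=1}^M\big(h(u_k)-h(u_{k-1})\big)\frac{1+\sigma(u-t_k)}2.$$
This polynomial is explicit of size $B\Lambda/\delta$.

Fix $u\in S_B$. If $\sigma$ is replaced by the sign function, the formula returns the value of $h$ at the grid point nearest to $u$, or the average of two such values in case of a tie. This is within $\Lambda\beta$ of $h(u)$.

At most one midpoint has distance less than $2^{-J}$ from $u$, and it is not the central one. By (6), restoring $\sigma$ changes its term by at most $\frac32\Lambda\beta$. It changes every other term by at most $\Lambda\theta$. The total error is at most $\frac52\Lambda\beta+M\Lambda\theta=\delta$. ∎

## Appendix E: Proof of Lemma 3

We first evaluate $Z(a+ib)$ exactly for $a,b\in\mathbb Q^m$. Let $o=(3/4,\dots,3/4)$ and
$$G(z)=Z\big(o+zb+z^2(o-a)\big).$$
This is a rational polynomial of degree at most $2n$, and $G(i)=Z(a+ib)$.

Put $\tau=\big(8n(1+\|b\|_\infty+\|o-a\|_\infty)\big)^{-1}$. For $z\in\{0,\tau,\dots,2n\tau\}$, the argument of $Z$ lies in $[1/2,1]^m$. Thus $2n+1$ oracle calls and Lagrange interpolation give $G(i)$. All numbers involved have polynomial bit length. In particular, we obtain $Z(\lambda)$ and $Z(\mu)$ exactly.

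Now consider (3). We have $|\xi_i|\le2^s$. On the polydisc of radius $2^s+1$, the polynomial $Z$ and its partial derivatives are bounded by $n2^n(2^s+1)^n$. The denominator in (3) has modulus $\sqrt{Z(\lambda)Z(\mu)}\ge2^{-sn}$.

It therefore suffices to approximate $\xi$ and the denominator within $2^{-r-O(sn)}$ by numbers with rational real and imaginary parts. This requires only square roots, logarithms, sines and cosines to polynomially many bits. We then evaluate $Z$ exactly at the approximation of $\xi$ and divide. ∎

## Appendix F: Proof of Theorem 3

Let $D\le2^s$ be the product of all denominators in $\lambda$ and $\mu$. Each number $D^nc(x)\lambda^{T(x)}$ is an integer, and their sum is at most $2^n2^{2sn}\le2^{3sn}$. So the values of $P=P_\lambda$ have a common denominator of at most $2^{3sn}$. The same holds for $Q=P_\mu$. Consequently, the TV distance and each difference $|P(x)-Q(x)|$ are either zero or at least $2^{-R}$.

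*Part 1.* By Theorem 1,
$$|\hat D-\mathrm{TV}|\le\frac\epsilon2\mathrm{TV}+2\cdot2^{-B}\le\frac\epsilon2\mathrm{TV}+\frac\epsilon42^{-R}.$$
If $\mathrm{TV}=0$, the algorithm returns $0$. Otherwise the error is at most $\frac34\epsilon\,\mathrm{TV}$. Then $\hat D>2^{-R}/4$, and the algorithm returns $\hat D$. The running time is polynomial by Theorem 1 and Lemma 3.

*Part 2.* Use part 1 to test whether $P=Q$, and return $0$ if so.

The weights are positive, so $P(x),Q(x)\in[2^{-R},1]$. Hence $|P(x)-Q(x)|\le|L(x)|\le R$, and $L(x)\in\{0\}\cup S_R$ for every $x$. Apply Theorem 2 with $B=R$ and accuracy $\epsilon/2$. By (1) and (2),
$$\Big|\sum_ja_jA(w_j)-D_f(P\|Q)\Big|\le\frac\epsilon2D_f(P\|Q).$$
Some $x$ has $L(x)\in S_R$, so $D_f(P\|Q)\ge2^{-R}\min_{S_R}\kappa\ge2^{-O(R)}$ by Appendix C. By Lemma 3, we can evaluate the sum within $\epsilon/2$ times this lower bound in polynomial time. ∎

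## Appendix G: Proof of Corollary 2

Let $d$ be the total number of states of the two automata, and let $s$ be the input length.

Form a matrix $M_w$ indexed by pairs of states, one from each automaton. A letter emitted with probabilities $p$ and $q$ from a pair of states contributes $\Phi_w(p)\overline{\Phi_w(q)}$ to the entry for the pair that it leads to. Form a vector $v_w$ from the stopping probabilities in the same way. If $e$ indicates the initial pair, multiplicativity gives
$$A(w)=e^\top\sum_{k\ge0}M_w^kv_w.$$

From any state, each automaton emits at least $d$ more letters with probability at most $1-2^{-sd}$. By the Cauchy–Schwarz inequality over strings of a fixed length, $\|M_w^k\|_\infty\le1$ for all $k$, and $\|M_w^d\|_\infty\le1-2^{-sd}$.

Thus the series converges to $(I-M_w)^{-1}$, whose norm is at most $d2^{sd}$. Polynomially many bits of $M_w$ and $v_w$ therefore suffice to compute $A(w)$ within $2^{-r}$ by solving a linear system.

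Two inequivalent probabilistic automata with $d$ states in total differ on a string of length less than $d$ [23]. The probabilities of that string have polynomial bit length. Hence the TV distance is zero or at least $2^{-R}$, for an explicit $R=\mathrm{poly}(s)$. Algorithm 1 and its analysis apply with this $R$ and this method of computing $A(w)$. ∎

## Appendix H: Proof of Theorem 4

*Part 1.* Consider a bipartite graph with sides $U,V$, with $d$ vertices, $e\ge1$ edges and $N$ independent sets. Put $r=d+\lceil\log_2(1/\epsilon)\rceil$ and $\omega=2^{-r}$.

Add two vertices $v_+$ and $v_-$. Replace each edge $ab$, with $a\in U$ and $b\in V$, by the path $v_-,a,b,v_+$. Each link of this path consists of $r$ parallel edges of weight $1/2$, so a link whose ends disagree contributes a factor $\omega$. Finally, add an edge $v_+v_-$ with weight $1$ in the model $P$ and weight $1/2$ in the model $Q$.

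Suppose that $v_+$ has spin $+$ and $v_-$ has spin $-$. The path of $ab$ has three disagreeing links if $a$ has spin $+$ and $b$ has spin $-$. Otherwise it has one. Identify the configuration with the set $X$ of positive vertices in $U$ and negative vertices in $V$, and let $e(X)$ count the original edges inside $X$.

The total weight in $P$ of the configurations where $v_+$ and $v_-$ disagree is then
$$Z_{\ne}=2\omega^eW,\qquad W=\sum_X\omega^{2e(X)}.$$
We have $N\le W\le N+2^d\omega^2\le(1+\epsilon)N$.

Let $Z\ge2$ be the partition function of $P$, and let $p=Z_{\ne}/Z$. Then $p\le2^d\omega\le\epsilon$. Under $Q$, the two vertices disagree with probability $p/(2-p)$. The likelihood ratio is constant on this event and on its complement, so
$$\mathrm{TV}(P,Q)=p-\frac p{2-p}=\frac p2\cdot\frac{1-p}{1-p/2}.$$
Therefore
$$\omega^{-e}Z\,\mathrm{TV}(P,Q)=W\,\frac{1-p}{1-p/2}\in[(1-\epsilon)N,(1+\epsilon)N].$$
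Since $Z$ has an FPRAS [18], an FPRAS for the distance gives one for $N$.

*Part 2.* Take a Boolean formula with $d\ge1$ variables and $N$ satisfying assignments. Define a model with $m=1$ as follows. Each satisfying assignment is a point with $c=2^d$ and $T=1$. There are two further points, one with $c=2^{6d}$ and $T=0$, and one with $c=1$ and $T=2$. Then
$$Z(\lambda)=2^{6d}+2^dN\lambda+\lambda^2.$$

The middle term is at most $4^d\lambda\le2^{-d}(2^{6d}+\lambda^2)$. Omitting it when $\epsilon\ge2^{-d}$, and enumerating all assignments otherwise, gives an FPTAS for $Z$.

On the other hand, $\mathrm{TV}(P_1,P_0)=(2^dN+1)/Z(1)$. This is below $2^{-6d}$ if $N=0$, and at least $2^{d-1}2^{-6d}$ otherwise. A constant-factor approximation therefore decides satisfiability. ∎

## Appendix I: Proof of Theorem 5

*The models.* Let $N=2^k$. The points of a model are a special point $*$ and some pairs $(i,j)\in\{0,\dots,N-1\}^2$. The statistic of $(i,j)$ lists the $k$ bits of $i$, the $k$ bits of $j$ and a final $0$. The point $*$ has statistic $(0,\dots,0,1)$ and base measure $1$. Write $Z_0$ for the part of the partition function that comes from pairs. It depends only on the first $2k$ weights.

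Let $\tau=N^{-2}$. The first $2k$ weights of $\mu$ equal $1$. For $0\le r<k$, the vector $\lambda$ gives weight $1+2^r\tau$ to bit $r$ of $i$, and the reciprocal weight to bit $r$ of $j$.

The monomial of $(i,j)$ at $\lambda$ is $g(i)/g(j)$, where $g(i)$ is the product of the weights of the bits set in $i$. We have
$$1+i\tau\le g(i)\le e^{i\tau}\le1+i\tau+(i\tau)^2<1+(i+1)\tau,$$
so $g$ is strictly increasing.

Set the last weights to
$$\lambda_*=\frac{Z_0(\mu)}{\gamma-1},\qquad\mu_*=\lambda_*+\gamma Z_0(\lambda).$$
Then $Z(\mu)=\gamma Z(\lambda)$. The ratio $P_\lambda/P_\mu$ equals $\gamma g(i)/g(j)$ at $(i,j)$, and it is at most $\gamma$ at $*$. Thus $E_\gamma=0$ exactly when the model contains no pair with $i>j$.

Let $c$ assign independent uniform values in $\{1,\dots,N^2\}$ to the pairs with $i\le j$, and let $\ell$ be uniform in $\{1,\dots,N-1\}$. The *zero instance* has base measure $c$. The *positive instance* also contains the pair $(\ell,\ell-1)$, with base measure $1$. Both have size $O(k)$ and weights of $\mathrm{poly}(k)$ bits.

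*Dependent indices.* Fix the random bits of a polynomial-time algorithm. Its *view* consists of its input and all oracle answers. The view determines the list of queries, to which we append $\lambda$ and $\mu$.

For each $i$, let the vector $\alpha(i)$ list, over these queries, the product of the weights among the first $k$ that correspond to the bits set in $i$. Call $\ell$ *dependent* if
$$\alpha(\ell)=\sum_{i<\ell}z_i\,\alpha(i)\quad\text{for some }z_i\in\{-1,0,1\}.\tag{7}$$
For each view and each dependent $\ell$, fix one such vector $z$.

There are $\mathrm{poly}(k)$ queries, each of $\mathrm{poly}(k)$ bits. In each coordinate, the numbers $\alpha(i)$ have a common denominator and absolute values bounded by $2^{\mathrm{poly}(k)}$. Hence their subset sums take at most $2^{\mathrm{poly}(k)}$ values.

Distinct sets of indices that are not dependent have distinct sums. Otherwise, the largest element of their symmetric difference would satisfy (7). So all but $\mathrm{poly}(k)$ indices are dependent.

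*Matching the two distributions.* Call $(c,\ell)$ *good* if $\ell$ is dependent for the view of the zero instance $c$, and $1<c(i,\ell-1)<N^2$ for all $i<\ell$. A random $(c,\ell)$ is good with probability $1-\mathrm{poly}(k)/N$.

For a good pair, obtain $c'$ from $c$ by subtracting $z_i$ from $c(i,\ell-1)$ for every $i<\ell$. The entries of $c'$ remain in $\{1,\dots,N^2\}$.

At each query, the monomial of $(i,\ell-1)$ is the corresponding coordinate of $\alpha(i)$ times a factor that does not depend on $i$. By (7), the positive instance $(c',\ell)$ and the zero instance $c$ have the same value of $Z_0$ at all listed points. They therefore have the same input and, by induction over the queries, the same view.

The map $(c,\ell)\mapsto(c',\ell)$ is injective on good pairs, because $(c',\ell)$ determines this view and hence $z$. So the probability of the answer "zero" on a positive instance is at least its probability on a zero instance minus $\mathrm{poly}(k)/N$. This remains true after averaging over the random bits. For large $k$, it contradicts success probability $2/3$. ∎
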